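# A short proof that a Kantorovich potential determines the Wasserstein 1 optimal transport map in codimension two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milne, Bilocq and Nachman proved that when $\mu$ has a density and $\nu$ lives on a submanifold of codimension at least 2, the Wasserstein 1 optimal transport map is unique and can be read off from any Kantorovich potential. Their proof relies on the general solution of Monge's problem and on the regularity theory of transport rays. We give a one-page proof that uses neither. It rests on one observation: the pairs of points on which a 1-Lipschitz function drops at unit rate form a monotone set, once half the distance between the two points is appended to each as an extra coordinate. Existence, uniqueness and the formula for the map then follow together. The same proof covers every target concentrated on a set of zero $(d-1)$-dimensional Hausdorff measure.

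## 1 Introduction

Fix a compact convex set $\Omega\subset\mathbb R^d$ and two Borel probability measures $\mu,\nu$ on it. Monge's problem asks for the cheapest Borel map $T:\Omega\to\Omega$ that pushes $\mu$ forward to $\nu$:

$$
W_1(\mu,\nu)=\inf_{T_\#\mu=\nu}\int_\Omega |x-T(x)|\,d\mu(x). \tag{1}
$$

Its minimizers are the optimal transport maps. The dual problem is

$$
\sup_{u\in 1\text{-Lip}(\Omega)}\ \int_\Omega u\,d\mu-\int_\Omega u\,d\nu, \tag{2}
$$

and its maximizers are the Kantorovich potentials. Ordinarily a potential tells us in which direction a point moves, but not how far. Milne, Bilocq and Nachman found that for low-dimensional targets it gives the distance too, and they used this to motivate an algorithm for imaging problems. Their theorem is stated below, with $\mathcal L_d$ denoting Lebesgue measure.

**Theorem 1** ([Milne et al., 2022])**.** *Suppose that $\mu\ll\mathcal L_d$ and that $\operatorname{spt}(\nu)$ lies in a $C^1$ submanifold $M\subset\mathbb R^d$ of dimension at most $d-2$. Let $u_0$ be any Kantorovich potential, and set*

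$$
\alpha(x)=\sup\{|x-z| \mid z\in\Omega,\ u_0(x)-u_0(z)=|x-z|\}. \tag{3}
$$

*Then an optimal transport map exists, and every optimal transport map agrees $\mu$ almost everywhere with*

$$
T_0(x)=x-\alpha(x)\nabla u_0(x). \tag{4}
$$

This paper makes two contributions.

1. We prove Theorem 1 from one elementary inequality (Lemma 3) and three textbook facts, each of which the original proof also uses. The existence of an optimal map, which the original proof cites, is a consequence of the argument.
2. The same argument shows that the optimal transport *plan* is unique, and that $M$ may be any Borel set with Hausdorff measure $\mathcal H^{d-1}(M)=0$. Finite $\mathcal H^{d-1}$ measure is not enough (Proposition 5).

Section 2 compares the argument with earlier work. Section 3 states its ingredients and explains how they fit together, and Section 4 concludes. Complete proofs are in the Appendix.

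## 2 Related work

The only earlier proof of Theorem 1 that we know is that of [Milne et al., 2022]. Uniqueness for discrete $\nu$ is due to [Hartmann and Schuhmacher, 2020].

Milne et al. start from an optimal map provided by the general existence theory for (1) ([Evans and Gangbo, 1999], [Caffarelli et al., 2002], [Ambrosio and Pratelli, 2003]). They then study transport rays, the maximal segments on which $u_0$ has unit slope. They use three facts about them:

- $u_0$ is differentiable at every interior point of a ray;
- distinct rays meet only at endpoints;
- $\nabla u_0$ is Lipschitz on the set of points at distance more than $1/j$ from both ends of their ray.

The third is obtained by sliding points to a common level set and applying Lemma 16 of [Caffarelli et al., 2002]. With these facts they parametrize the rays that pass through $M$ and count dimensions.

We keep their guiding idea, that a dimension count forces almost every ray meeting $M$ to stop there. We do not use the existence theory or any of the three facts. In particular, our dimension count involves no derivative of $u_0$.

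The tool we use instead is monotonicity. The Lipschitz parametrization of monotone sets goes back to [Minty, 1962]; see also [Alberti and Ambrosio, 1999]. In the form (7) below, it is familiar from displacement interpolation for the quadratic cost [McCann, 1997]. It was applied to optimal plans in [McCann et al., 2012], under a nondegeneracy condition that the cost $|x-y|$ does not satisfy.

The closest precedent for Lemma 3 is Lemma 4.4 of [Cavalletti, 2014]. That result considers families of pairs $(x,z)$ with $u_0(x)-u_0(z)=|x-z|$. It shows that such a family is cyclically monotone for the squared distance if the values $u_0(x)$ and $u_0(z)$ are ordered in the same way. This contains the case of Lemma 3 in which the two pairs have equal length, and our computation, which exchanges endpoints and squares, is of the same kind. What we add is the extra coordinate, which makes the set of *all* such pairs monotone.

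Finally, [Ng, 2026] states that the set of these pairs is $(d+1)$-rectifiable, arguing through countably many charts built from ray directions. Remark 6 recovers this from Lemma 3.

## 3 Theoretical results

Throughout, $u_0$ is a 1-Lipschitz function on $\Omega$, $\alpha$ is given by (3), and

$$
\Gamma=\{(x,z)\in\Omega\times\Omega \mid u_0(x)-u_0(z)=|x-z|\}.
$$

The set $\Gamma$ is compact and contains the diagonal. Lemmas 2 and 3 and Proposition 4 do not require $u_0$ to be a Kantorovich potential.

### 3.1 Background on Wasserstein 1 optimal transport

A transport plan is a probability measure $\gamma$ on $\Omega\times\Omega$ with marginals $\mu$ and $\nu$. Its cost is $\int|x-y|\,d\gamma$. We take the following three facts from the literature. For the first, see Chapter 1 and Section 3.1 of [Santambrogio, 2015]. For the other two, see Chapters 2 and 3 of [Evans and Gariepy, 1992].

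**(F1) Kantorovich–Rubinstein duality.** There is a plan of least cost, called optimal, and its cost equals the supremum (2).

**(F2) Rademacher's theorem.** The function $u_0$ is differentiable on a Borel set $D\subset\operatorname{int}\Omega$ with $\mathcal L_d(\Omega\setminus D)=0$, and $\nabla u_0$ is Borel on $D$. (The boundary of the convex set $\Omega$ is Lebesgue null.)

**(F3) Lipschitz images of small sets are null.** If $S\subset\mathbb R^{d+1}$ has $\mathcal H^d(S)=0$ and $f:S\to\mathbb R^d$ is Lipschitz, then $\mathcal L_d(f(S))=0$. This applies to every subset $S$ of a $C^1$ submanifold of dimension less than $d$.

We also need the standard description of the direction of transport, which we prove in Section A.1.

**Lemma 2.** *The function $\alpha$ is Borel, and for every $x\in D$,*

$$
\{z \mid (x,z)\in\Gamma\}=\{x-s\nabla u_0(x)\mid 0\le s\le\alpha(x)\}. \tag{5}
$$

### 3.2 Proof sketch for Theorem 1

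Lift each pair $(x,z)\in\Gamma$ into $\mathbb R^{d+1}$, to a height equal to half its length:

$$
h=\tfrac12|x-z|,\qquad X=(x,h),\qquad Z=(z,h). \tag{6}
$$

The lifted pairs form a monotone set.

**Lemma 3.** *The lifts of any $(x,z),(x',z')\in\Gamma$ satisfy $\langle X-X',Z-Z'\rangle\ge0$.*

For fixed $t\in(0,1)$, monotonicity makes $x$ a Lipschitz function of the intermediate point $(1-t)X+tZ$. If $(1-t)x+tz\in M$, this intermediate point lies in $M\times\mathbb R$, which has dimension less than $d$. This leads to the next statement.

**Proposition 4.** *Let $M\subset\mathbb R^d$ satisfy $\mathcal H^d(M\times\mathbb R)=0$. For every $t\in(0,1)$, the set*

$$
N_t=\{x\in\Omega\mid (1-t)x+tz\in M\text{ for some } z \text{ with }(x,z)\in\Gamma\}
$$

*is Lebesgue null.*

Theorem 1 follows quickly. An optimal plan sends almost every $x$ to points $y\in M$ of the segment (5). If $y$ is not the far end of that segment, there is room to write $y=(1-t)x+tz$ with $z$ in the segment and $t$ *rational*. By Proposition 4 this happens only for a null set of $x$. So the plan sends $x$ to the far end, which is $T_0(x)$. Section A.2 gives the details.

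Since only the size of $M$ matters, the hypothesis on $\nu$ can be weakened.

**Proposition 5.** *Let $d\ge2$ and $\mu\ll\mathcal L_d$. If $\nu(M)=1$ for a Borel set $M$ with $\mathcal H^{d-1}(M)=0$, then the conclusions of Theorem 1 hold and $(I,T_0)_\#\mu$ is the only optimal plan, where $I$ is the identity map. Under the weaker assumption $\mathcal H^{d-1}(M)<\infty$, the optimal map need not be unique.*

**Remark 6.** Lemma 3 gives

$$
|X-X'|^2+|Z-Z'|^2\le|(X+Z)-(X'+Z')|^2 .
$$

Hence $(x,z)\in\Gamma$ is a 1-Lipschitz function of $X+Z=(x+z,|x-z|)$. All of $\Gamma$ is therefore a single Lipschitz image of a subset of $\mathbb R^{d+1}$.

## 4 Conclusion

One extra coordinate turns the set on which Wasserstein 1 transport takes place into a monotone set. Minty's parametrization, a standard tool for the quadratic cost, then applies to the distance cost. This proves the theorem of Milne, Bilocq and Nachman, existence included, without the regularity theory of transport rays. It also extends the theorem to all targets concentrated on $\mathcal H^{d-1}$-null sets.

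## Appendix: Detailed proofs

### A.1 Proof of the background result

*Proof of Lemma 2.* Since $\Gamma$ is compact, the supremum in (3) is attained. Thus $\{\alpha\ge a\}$ is the projection of the compact set $\{(x,z)\in\Gamma\mid |x-z|\ge a\}$, and $\alpha$ is Borel.

Let $x\in D$ and $(x,z)\in\Gamma$. For $w\in[x,z]$, the inequalities

$$
u_0(x)-u_0(w)\le|x-w|,\qquad u_0(w)-u_0(z)\le|w-z|
$$

add up to an equality, so $(x,w)\in\Gamma$. If $z\ne x$, the derivative of $u_0$ at $x$ in the direction $e=(z-x)/|z-x|$ is therefore $-1$. Since $|\nabla u_0(x)|\le1$, this forces $\nabla u_0(x)=-e$. Hence $z=x-|x-z|\nabla u_0(x)$, which also holds if $z=x$. This proves the inclusion $\subset$ in (5).

For the reverse inclusion, choose $z$ attaining the supremum in (3). The right side of (5) is then $[x,z]$, and we have shown that $(x,w)\in\Gamma$ for all $w\in[x,z]$. ∎

### A.2 Proof of Theorem 1

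*Proof of Lemma 3.* Exchanging $z$ and $z'$ and using the Lipschitz bound gives

$$
2h+2h'=u_0(x)-u_0(z')+u_0(x')-u_0(z)\le|x-z'|+|x'-z|.
$$

Square, apply $\tfrac12(a+b)^2\le a^2+b^2$, and expand:

$$
\begin{aligned}
2(h+h')^2&\le|x-z'|^2+|x'-z|^2\\
&=|x-z|^2+|x'-z'|^2+2\langle x-x',z-z'\rangle\\
&=4h^2+4h'^2+2\langle x-x',z-z'\rangle .
\end{aligned}
$$

This rearranges to $\langle x-x',z-z'\rangle+(h-h')^2\ge0$, which is the claim. ∎

*Proof of Proposition 4.* To each $(x,z)\in\Gamma$ associate the point

$$
Y=(1-t)X+tZ=\big((1-t)x+tz,\ h\big)\in\mathbb R^{d+1}.
$$

For any two pairs, Lemma 3 gives $\langle X-X',Y-Y'\rangle\ge(1-t)|X-X'|^2$. By the Cauchy–Schwarz inequality,

$$
|x-x'|\le|X-X'|\le\frac{|Y-Y'|}{1-t}. \tag{7}
$$

So $Y\mapsto x$ is a well-defined Lipschitz map on the set of all such $Y$. The set $N_t$ is the image of those $Y$ that lie in $M\times\mathbb R$, so it is null by (F3). ∎

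*Proof of Theorem 1.* Define $T_0$ by (4) on $D$, and set $T_0(x)=x$ on $\Omega\setminus D$. By (F2) and Lemma 2, $T_0$ is a Borel map from $\Omega$ to $\Omega$.

The set $M\times\mathbb R$ is a $C^1$ submanifold of dimension at most $d-1$, so Proposition 4 applies. Since $\mu\ll\mathcal L_d$, there is a Borel set $G\subset D$ with $\mu(G)=1$ that is disjoint from $N_t$ for every rational $t\in(0,1)$. We claim that

$$
(x,y)\in\Gamma\cap(G\times M)\quad\Longrightarrow\quad y=T_0(x). \tag{8}
$$

By Lemma 2, $y=x-s\nabla u_0(x)$ for some $s\in[0,\alpha(x)]$. Suppose that $s<\alpha(x)$. Choose a rational $t$ with $s/\alpha(x)<t<1$, and put $z=x-(s/t)\nabla u_0(x)$. Then $(x,z)\in\Gamma$ by Lemma 2, and $(1-t)x+tz=y\in M$. So $x\in N_t$, which contradicts $x\in G$. Hence $s=\alpha(x)$, proving (8).

Now let $\gamma$ be any optimal plan. By (F1), and because $u_0$ is a Kantorovich potential, the nonnegative function $|x-y|-u_0(x)+u_0(y)$ has integral zero against $\gamma$. Thus $\gamma$ is concentrated on $\Gamma$. Its marginals are $\mu$ and $\nu$, so it is also concentrated on $G\times M$. By (8),

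$$
y=T_0(x)\quad\text{for }\gamma\text{ almost every }(x,y), \tag{9}
$$

that is, $\gamma=(I,T_0)_\#\mu$.

An optimal plan exists by (F1). Therefore $(T_0)_\#\mu=\nu$, and the cost of $T_0$ is the least cost of any plan. Every map $T$ admissible in (1) induces a plan $(I,T)_\#\mu$ of the same cost, so $T_0$ is an optimal map. If $T$ is also an optimal map, then its plan is optimal, and (9) gives $T=T_0$ $\mu$ almost everywhere. ∎

### A.3 Proof of Proposition 5

The proof above uses only two properties of $M$: that $\nu$ is concentrated on it, and that $\mathcal H^d(M\times\mathbb R)=0$. It also identifies every optimal plan with $(I,T_0)_\#\mu$. For the first assertion it therefore suffices to show that $\mathcal H^{d-1}(M)=0$ implies $\mathcal H^d(M\times\mathbb R)=0$.

Given $\varepsilon\in(0,1)$, cover $M$ by countably many sets $E_i$ of diameter at most $\delta_i\in(0,1)$, with $\sum_i\delta_i^{d-1}<\varepsilon$. For $k\in\mathbb Z$, each set $E_i\times[k,k+1]$ splits into at most $2/\delta_i$ pieces of diameter at most $2\delta_i$. Over all $i$, the $d$-th powers of these diameters sum to at most $2^{d+1}\varepsilon$. Hence $\mathcal H^d(M\times[k,k+1])=0$ for every $k$, as required.

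For the second assertion, let $Q=[0,1]^{d-1}$ and $\Omega=Q\times[0,4]$. Take $\mu$ uniform on $Q\times[2,4]$ and $\nu$ uniform on $M=Q\times\{0,1\}$, so that $\mathcal H^{d-1}(M)<\infty$. Project $Q\times[2,3)$ vertically onto one component of $M$, and $Q\times[3,4]$ onto the other. The two ways of doing this give maps that push $\mu$ to $\nu$ and differ $\mu$ almost everywhere. Both have cost $\int x_d\,d\mu-\int x_d\,d\nu$. This is a lower bound for the cost of every map, because $x\mapsto x_d$ is 1-Lipschitz. So both maps are optimal. ∎
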